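# Accuracy of the $\alpha$-trimming of an empirical probability. Applications to integration and central regions

Claude

*Autonomous unpublished manuscript*

The distance from a probability to the $\alpha$-trimming of its empirical probability is bounded for every uniformly bounded family of test functions and every trimming level. The bound depends on one sequence of combinatorial parameters. When that sequence is slightly better than summable, deleting $k$ observations leaves an error $O(1/k)$, whatever the sample size. Lower bounds are given, together with applications to integration and to central regions.

## 1. Introduction

To trim a probability is to discard part of its mass and renormalize the rest. Several families of central regions arise by evaluating a functional over all the ways of doing so. Examples are the zonoid regions of Koshevoy and Mosler [13] and the integral and location trimmed regions of Cascos and López-Díaz [4, 5]. In [5], the trimmings of empirical probabilities are shown to converge to those of the population, and each trimming of the population is approximated uniformly over a Glivenko–Cantelli class. No rate is given there.

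In particular cases, a trimmed sample is known to fit the population much better than the whole sample does. For transportation distances, see Álvarez-Esteban *et al.* [1] and del Barrio and Matrán [7]. For the Kolmogorov distance on the line, Bilyk and Steinerberger [3] obtain an error $O(k^{-1}\log n)$ by deleting $k$ of $n$ points. Boxes in higher dimensions are treated by Dwivedi *et al.* [8] and by Smirnov and Vershynin [20, 21]; see also [11, 15]. These arguments rely on the geometry of the test functions. Without trimming there is a general theory: Rudelson and Vershynin [19] bound the empirical process by the combinatorial dimension of the family, with no logarithmic loss.

This paper extends that general bound to trimmed samples, for every number of deleted observations.

Throughout, $P$ is a probability on a measurable space $\mathcal X$, and $P_n$ is the empirical probability of independent observations $X_1,\dots,X_n$ from $P$. For $J\subset\{1,\dots,n\}$, we write $P_J=|J|^{-1}\sum_{i\in J}\delta_{X_i}$. The symbol $\mathcal F$ denotes a uniformly bounded family of measurable functions, not all zero, and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\mu|$. For measurability, $\mathcal F$ is taken to be countable. In all the examples, a countable subfamily gives the same seminorm. The letter $C$ denotes absolute constants.

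**Definition 1.** *For $\alpha\in(0,1]$, the $\alpha$-trimming $P^\alpha$ is the set of probabilities $Q\le\alpha^{-1}P$. We write $d_{\mathcal F}(Q,P_n^\alpha)=\min\{\|Q-Q'\|_{\mathcal F}:Q'\in P_n^\alpha\}$.*

**Definition 2.** *The $m$th margin of $\mathcal F$ is*

$$\gamma_m=\gamma_m(\mathcal F)=\sup_{x_1,\dots,x_m\in\mathcal X}\ \min_{\sum|a_i|=1}\Big\|\sum_{i=1}^m a_i\delta_{x_i}\Big\|_{\mathcal F}.$$

The margins are non-increasing, and $\gamma_1=\sup_{f,x}|f(x)|$. They form the inverse function of the fat-shattering dimension of the absolutely convex hull of $\mathcal F$. If any $m$ points admit signs with $\|\sum\pm\delta_{x_i}\|_{\mathcal F}\le D$, then $\gamma_m\le D/m$. Thus every bound on combinatorial discrepancy is a bound on the margins.

Set $\Gamma_0=0$ and

$$\Gamma_N=\inf_{r\ge1}\sum_{m=1}^N\gamma_m\log\big(e+|\log(m/r)|\big).$$

This lies between $\sum_{m\le N}\gamma_m$ and $\log(e+\log N)\sum_{m\le N}\gamma_m$. It is proved that, for $1\le k<n$ and $N=\lfloor k^2/n\rfloor$,

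$$E\min_{|J|\ge n-k}\|P_J-P\|_{\mathcal F}\le C\bigg(\frac{\Gamma_N}{k}+\frac1{\sqrt n}\sum_{m=N+1}^n\frac{\gamma_m}{\sqrt m}\bigg).\tag{1}$$

For $k<\sqrt n$, this is the bound of [19] for the convex hull. As $k$ grows, the first $k^2/n$ margins cease to contribute at the scale $n^{-1/2}$. Three consequences follow.

- If $\sum_m\gamma_m\log\log(m+2)<\infty$, the error is $O(1/k)$, uniformly in $n$ and $P$. This rate is optimal. Among conditions on the margins, summability is necessary for it.
- In a space of dimension $d$, only $d$ margins are involved. For any distribution on $[-1,1]^d$, deleting $k$ observations brings all coordinates of the sample mean within $C\sqrt d/k$ of the population mean, in expectation. This is optimal in both $d$ and $k$ when $2\le d\le k^2/n$.
- If $\gamma_m\asymp m^{-b}$ with $b\ne1/2,1$, then (1) gives the exact worst-case order jointly in $n$ and $k\ge\sqrt{2n}$.

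The first term of (1) is optimal for every sequence of margins, up to the iterated logarithm in $\Gamma_N$. Whether that factor can be removed is left open. The results are existence statements, whereas several of the works cited above give online algorithms.

Section 2 contains the proof of (1) and the lower bounds. Section 3 derives the applications.

## 2. Accuracy of the trimming of empirical probabilities

For $\varepsilon\in(0,1)$, define

$$R_n(\varepsilon)=\frac{\Gamma_N}{\varepsilon n}+\frac1{\sqrt n}\sum_{m=N+1}^n\frac{\gamma_m}{\sqrt m},\qquad N=\lfloor\varepsilon^2n\rfloor .$$

Since $(mn)^{-1/2}\le1/(\varepsilon n)$ for $m>N$, and $m\le n$, we have

$$\frac1n\sum_{m=1}^n\gamma_m\le R_n(\varepsilon)\le\frac{\Gamma_n}{\varepsilon n}.\tag{2}$$

The goal of this section is the inequality $E\,d_{\mathcal F}(P,P_n^{1-\varepsilon})\le CR_n(\varepsilon)$ and its version (1). We begin with three supporting lemmas. We then prove the key estimate, which concerns a Rademacher process with an $\ell_1$ penalty. The results on empirical probabilities come last.

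Until Proposition 7 has been proved, points $x_1,\dots,x_n$ are fixed, with repetitions allowed. Let $K\subset\mathbb R^n$ be the closed absolutely convex hull of the vectors $(f(x_i))_i$, $f\in\mathcal F$. We write

$$\|a\|_K=\max_{f\in K}\langle a,f\rangle=\Big\|\sum_ia_i\delta_{x_i}\Big\|_{\mathcal F}.$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put

$$\varphi_t(y)=\max(-t,\min(y,t)),\qquad v(s)=\#\{m\le n:\gamma_m\ge s\},\qquad I(t)=\int_0^t\sqrt{v(s)}\,ds .$$

We use the following published result. A set $J$ of coordinates is *$s$-shattered* by $G\subset\mathbb R^n$ if there is $z\in\mathbb R^J$ such that, for each $J'\subset J$, some $g\in G$ satisfies $g\ge z+s$ on $J'$ and $g\le z$ on $J\setminus J'$. Let $v(G,s)$ be the largest size of such a set. Dudley's entropy bound and Theorem 1.2 of [19] give, for bounded $G$ and $c\in\mathbb R^n$,

$$E\sup_{g\in G}\sum_ic_i\sigma_ig_i\le C\|c\|_2\int_0^\infty\sqrt{v(G,s)}\,ds.\tag{3}$$

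**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for $t>0$ and $c\in\mathbb R^n$,*

$$E\max_{f\in K}\sum_ic_i\sigma_i\varphi_t(f_i)\le C_0\|c\|_2\,I(t).$$

**Proof.** Suppose that $\varphi_t(K)$ $s$-shatters a non-empty set $J$. Then $s\le2t$. Let $a$ be supported on $J$, and take $f,f'\in K$ realizing the sign pattern of $a$ and the opposite pattern. As $\varphi_t$ is non-decreasing and 1-Lipschitz, $\langle a,f-f'\rangle\ge s\|a\|_1$. Hence $\gamma_{|J|}\ge s/2$, so $v(\varphi_t(K),s)\le v(s/2)$. Now apply (3). □

The next lemma turns weights into deletions. It follows the partial colouring method of discrepancy theory; see [6] for related bounds in terms of volumes. The device of dropping inactive constraints is due to Rothvoss [18].

**Lemma 4.** *For each $y\in[0,1]^n$, there is $\xi\in\{0,1\}^n$ with $\|\xi-y\|_K\le C\sum_{m\le n}\gamma_m$.*

**Proof.** Restrict attention to the $m$ coordinates of $y$ that lie in $(0,1)$. Put $c=(8C_0)^{-2}$, $l=\lceil cm\rceil$ and $t=8C_0\gamma_l+\delta$, where $\delta>0$. We have $v(s)\le cm$ for $s>\gamma_l$. Lemma 3, applied to these $m$ points, therefore provides a sign vector $\sigma$ with

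$$\max_{f\in K}\sum_i\sigma_i\varphi_t(f_i)\le C_0\sqrt m\,\big(\gamma_l\sqrt m+t\sqrt{cm}\big)\le tm/4 .$$

Let $z^*$ minimize $\Phi(z)=\|z\|_K+t\|z-2\sigma\|_1$ subject to $0\le y_i+z_i\le1$. Since $|z_i^*|\le1$,

$$\|z^*\|_K+tm\le\Phi(z^*)\le\Phi(0)=2tm.$$

In particular, $\|z^*\|_K\le tm$.

Let $U=\{i:y_i+z_i^*\in\{0,1\}\}$. By convexity, $z^*$ remains a minimizer when the constraints outside $U$ are removed. The minimax theorem gives

$$tm\le\inf_{z_U=0}\Phi(z)=\max_{f\in K}\ \inf_{z_U=0}\big(\langle z,f\rangle+t\|z-2\sigma\|_1\big).$$

The inner infimum is $-\infty$ unless $|f_i|\le t$ for all $i\notin U$. In that case, it equals

$$2t|U|+2\sum_{i\notin U}\sigma_if_i\le4t|U|+2\sum_i\sigma_i\varphi_t(f_i)\le4t|U|+tm/2 .$$

Thus $|U|\ge m/8$.

Replace $y$ by $y+z^*$ and repeat. The successive numbers of fractional coordinates satisfy $m_{q+1}\le7m_q/8$. Grouping the steps by the dyadic interval containing $\lceil cm_q\rceil$, the total change has seminorm at most

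$$8n\delta+8C_0\sum_qm_q\gamma_{\lceil cm_q\rceil}\le8n\delta+C\sum_{2^j\le n}2^j\gamma_{2^j}\le8n\delta+C\sum_{m\le n}\gamma_m .$$

There are finitely many possible $\xi$, so we may let $\delta\to0$. □

To control total masses, let $\mathcal F^+$ be $\mathcal F$ together with the constant function $\gamma_1$.

**Lemma 5.** *Let $g:\mathcal X\to[0,1]$ be measurable. Replacing $\mathcal F$ by $g\mathcal F^+=\{gf:f\in\mathcal F^+\}$ multiplies $R_n(\varepsilon)$ by at most $C$.*

**Proof.** Multiplication by $g$ does not increase the margins. This is clear if $g$ vanishes at one of the points. Otherwise, replace $a_i$ by $a_i/g(x_i)$ and normalize.

Given $2m$ points, split them into two groups of size $m$. Each group carries a coefficient vector of $\ell_1$ norm one and $\mathcal F$-seminorm at most $\gamma_m$. Some combination of these two vectors, with coefficients satisfying $|\lambda|+|\lambda'|=1$, has total mass zero. Hence $\gamma_{2m+1}(\mathcal F^+)\le\gamma_{2m}(\mathcal F^+)\le\gamma_m(\mathcal F)$. The first margin is unchanged.

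Finally, fix $r$ and let $\omega_m$ be the coefficient of $\gamma_m$ in $R_n(\varepsilon)$. These coefficients satisfy $\omega_{2m},\omega_{2m+1}\le C\omega_m$, and the result follows. □

We turn to the key estimate, a bound on

$$E\max_{f\in K}\sum_i(\sigma_if_i-\varepsilon|f_i|).$$

A maximizer may be very sparse, and a union bound over its possible supports would cost a factor $\log n$. We instead use its conditional expectations given some of the signs, which still lie in $K$. A concave penalty, rewarding any conditioning that changes the sizes of the coordinates, shows that those sizes are stable at an optimum. Lemma 3 then applies at the correct scale. Revealing the noise gradually is in the spirit of stochastic localization [9], and the use of Lemma 3 is in the spirit of Elton's theorem [10].

Fix $t_0>0$. A *selection* is a map $f:\{-1,1\}^n\to K$, regarded as the random vector $f(\sigma)$. For a selection, set

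$$p_i=t_0+E|f_i|,\qquad h_i=E\sigma_if_i,\qquad\eta_i=\frac{|h_i|}{p_i}\le1,\qquad u_i=p_i\eta_i^{3/2}.$$

Note that $u_i$ is a convex function of $(h_i,p_i)$. Given $\theta\in(0,1]$ and $\tau\ge0$, define

$$w_i=u_i-\theta^{3/2}p_i-\tau\sqrt{p_i},\qquad V(\tau)=\max_f\sum_i(w_i)_+ .$$

The maximum is over the compact set of selections.

**Lemma 6.** *Let $\tau,t>0$, and let $f$ attain $V(\tau)$. If $A=\{i:w_i>0,\ t\le p_i<2t\}$ is non-empty and $Z_A=\sum_{i\in A}\sqrt{p_i}$, then*

$$\tau Z_A\min_{i\in A}\eta_i^{1/2}\le C\,\frac{I(t)^2}{t}.$$

**Proof.** Put $S=\{i:w_i>0\}$ and $\kappa=1/256$. Let $s_i=\kappa\tau\sqrt{p_i}/u_i$ for $i\in A$, and $s_i=0$ otherwise. Since $u_i>\tau\sqrt{p_i}$ on $S$, we have $s_i\le\kappa$.

Let $B$ be a random set, independent of $\sigma$, that contains each $i$ independently with probability $s_i$. For given $B$, define

$$p_i'=t_0+E\big(|f_i|\,\big|\,\sigma_{B\setminus\{i\}}\big),\qquad h_i'=E\big(\sigma_if_i\,\big|\,\sigma_{B\setminus\{i\}}\big).$$

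Let $u_i'$ and $w_i'$ be computed from $(h_i',p_i')$. These four variables are independent of the event $\{i\in B\}$. Also, $Ep_i'=p_i$ and $Eh_i'=h_i$. Therefore

$$\Delta_i:=Ew_i'-w_i=(Eu_i'-u_i)+\tau\big(\sqrt{p_i}-E\sqrt{p_i'}\big),$$

and both summands are non-negative by Jensen's inequality.

*Optimality.* Freezing the signs in $B$ at any value gives another selection, whose parameters at $i\notin B$ are $(h_i',p_i')$. Hence $\sum_{i\in S\setminus B}w_i'\le\sum_{i\in S}w_i$ for every outcome. Taking expectations,

$$\sum_{i\in S}(1-s_i)\Delta_i\le\sum_{i\in S}s_iw_i\le\sum_{i\in A}s_iu_i=\kappa\tau Z_A .$$

In particular,

$$\sum_{i\in A}\Delta_i\le2\kappa\tau Z_A.\tag{4}$$

*Stability.* For $i\in A$, let $e_i=E\big(|h_i'|\mathbf 1\{p_i'>4p_i\}\big)$. Dropping the index, we have

$$e\le4\eta\,E\big(p'\mathbf 1\{p'>4p\}\big)+E\big(|h'|\mathbf 1\{|h'|>4\eta p'\}\big).$$

On $\{p'>4p\}$, it holds that $p'\le4(\sqrt{p'}-\sqrt p)^2$. Moreover,

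$$E(\sqrt{p'}-\sqrt p)^2=2\sqrt p\,(\sqrt p-E\sqrt{p'})\le2\sqrt p\,\Delta/\tau .$$

So the first term is at most $32|h|\Delta/(\tau\sqrt p)$, where only the second summand of $\Delta$ has been used.

For the second term, convexity gives

$$u'-\Big(\tfrac32\eta^{1/2}\operatorname{sgn}(h)h'-\tfrac12\eta^{3/2}p'\Big)\ge0,$$

and this variable has mean $Eu'-u$. On $\{|h'|>4\eta p'\}$, we have $u'\ge2\eta^{1/2}|h'|$, so the variable is at least $\eta^{1/2}|h'|/2$. The second term is thus at most

$$\frac{2(Eu'-u)}{\eta^{1/2}}=\frac{2|h|(Eu'-u)}{u}\le\frac{2|h|(Eu'-u)}{\tau\sqrt p}.$$

Adding the two bounds gives $e_i\le32|h_i|\Delta_i/(\tau\sqrt{p_i})$. By (4),

$$\sum_{i\in A}\sqrt{p_i}\,\frac{e_i}{|h_i|}\le64\kappa Z_A=\frac{Z_A}4 .$$

Consequently, the set $A'=\{i\in A:e_i\le|h_i|/2\}$ satisfies $\sum_{i\in A'}\sqrt{p_i}\ge Z_A/2$.

*Truncation.* For given $B$, the vector $\bar f=E(f\mid\sigma_B)$ lies in $K$. Put $c_i=E_\sigma\big(\sigma_i\varphi_{16t}(\bar f_i)\big)$. Lemma 3 gives $\|c\|_2^2\le C_0\|c\|_2I(16t)$. Since $I$ is concave,

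$$\|c\|_2\le16C_0I(t)\qquad\text{for every }B.\tag{5}$$

Let $i\in A\cap B$, and fix $\sigma_{B\setminus\{i\}}$. According to the value of $\sigma_i$, the coordinate $\bar f_i$ takes two values $y_\pm$. They satisfy $(y_+-y_-)/2=h_i'$ and $|y_+|+|y_-|\le2p_i'$. The number $(\varphi_{16t}(y_+)-\varphi_{16t}(y_-))/2$ always lies between $0$ and $h_i'$. It equals $h_i'$ when $p_i'\le4p_i$, because then $|y_\pm|\le16t$. Hence $E(|c_i-h_i|\mid i\in B)\le e_i$.

For $i\in A'$, it follows that $E(c_i^2\mid i\in B)\ge h_i^2/4$. Therefore

$$E\|c\|_2^2\ge\frac14\sum_{i\in A'}s_ih_i^2=\frac{\kappa\tau}4\sum_{i\in A'}p_i^{3/2}\eta_i^{1/2}\ge\frac{\kappa\tau t}8\,Z_A\min_{i\in A}\eta_i^{1/2}.$$

Comparison with (5) completes the proof. □

The lemma bounds the derivative of $V$. Integrating it gives the key estimate.

**Proposition 7.** *For $\varepsilon\in(0,1]$ and every integer $0\le N\le n$,*

$$E\max_{f\in K}\sum_{i=1}^n(\sigma_if_i-\varepsilon|f_i|)\le C\bigg(\frac{\Gamma_N}\varepsilon+\sqrt n\sum_{m=N+1}^n\frac{\gamma_m}{\sqrt{m-N}}\bigg).$$

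**Proof.** Define

$$W=\sup_{0<\theta\le1}\ \sup_f\ \theta^{1/2}\sum_{i:\eta_i\ge\theta}u_i\le n(t_0+\gamma_1),$$

where $f$ ranges over the selections. If $\eta_i\ge\varepsilon$, then $|h_i|\le\varepsilon^{-1/2}u_i$. Taking a selection that attains the maximum for each $\sigma$, we obtain

$$E\max_{f\in K}\sum_i(\sigma_if_i-\varepsilon|f_i|)=\varepsilon nt_0+\sum_i(h_i-\varepsilon p_i)\le\varepsilon nt_0+\frac W\varepsilon.\tag{6}$$

*Integration in $\tau$.* Fix $\theta\le1/2$. The function $V$ is a maximum of affine functions with bounded slopes, and it vanishes for large $\tau$. At a point of differentiability,

$$-V'(\tau)=\sum_{i:w_i>0}\sqrt{p_i}$$

for any optimal selection. Split this sum into the sums $Z_A$ of Lemma 6, for $t=t_0,2t_0,4t_0,\dots$. All sums over $t$ below run over these values.

Write $b_t=I(t)^2/t$ and $x=\tau/(\theta^{3/2}\sqrt{2t})$. For $i\in A$, the inequality $w_i>0$ implies $\eta_i^{3/2}\ge\theta^{3/2}(1+x)$. By the definition of $W$, it also holds that

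$$Z_A\le t^{-1/2}\sum_{i\in A}p_i\le t^{-1/2}\theta^{-3/2}\sum_{i\in A}u_i\le t^{-1/2}\theta^{-2}W.$$

Together with Lemma 6, this gives

$$\theta^{1/2}\tau Z_A\le C\min\big\{b_t(1+x)^{-1/3},\,xW\big\}.$$

Let $\psi(b)=b\,(1+\log(1+W/b))$, with $\psi(0)=0$. Integrate the last bound against $d\tau/\tau=dx/x$, splitting the range at $x=b_t/(b_t+W)$ and at $x=1$. This yields $\theta^{1/2}V(0)\le C\sum_t\psi(b_t)$.

If $\eta_i\ge2\theta$, then $u_i\le2(u_i-\theta^{3/2}p_i)$. Every selection therefore satisfies $\sum_{\eta_i\ge2\theta}u_i\le2V(0)$. Taking the supremum over $\theta$,

$$W\le C\sum_t\psi(b_t).\tag{7}$$

*Summation over the levels.* Put $a_j=2^j\gamma_{2^j}$ for $1\le2^j\le N$, omitting zero terms. Also put

$$T=\int_0^\infty\sqrt{(v(s)-N)_+}\,ds\le\sum_{m=N+1}^n\frac{\gamma_m}{\sqrt{m-N}}.$$

We have $I(t)\le T+\int_0^t\sqrt{v\wedge N}$ and $v(s)\wedge N\le\sum_j2^j\mathbf 1\{s\le\gamma_{2^j}\}$. By the Cauchy–Schwarz inequality,

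$$\Big(\int_0^t\sqrt{v\wedge N}\Big)^2\le2\sqrt t\int_0^t\sqrt s\,(v(s)\wedge N)\,ds\le2\sqrt t\sum_j2^j\min(t,\gamma_{2^j})^{3/2}.$$

Hence

$$b_t\le2\,\frac{t_0}t\cdot\frac{T^2}{t_0}+4\sum_ja_j\min\Big(\frac t{\gamma_{2^j}},\frac{\gamma_{2^j}}t\Big)^{1/2}.$$

The function $\psi$ is increasing and concave, and thus subadditive. It also satisfies $\psi(\lambda b)\le\lambda(1+\log(1/\lambda))\psi(b)$ for $0<\lambda\le1$. As the values of $t$ are geometric, (7) implies

$$W\le C\Big(\psi(T^2/t_0)+\sum_j\psi(a_j)\Big).\tag{8}$$

For $\lambda\in(0,1]$, we have $\log(\lambda+\lambda W/a)\le\lambda W/a$, and so

$$\psi(a)\le a(1+\log(1/\lambda))+\lambda W.$$

Given $r\ge1$, use this in (8) with $\lambda=\delta$ for the first term and $\lambda=\delta(1+|j-\log_2r|)^{-2}$ for $a_j$. If $\delta$ is a small absolute constant, the terms containing $W$ add up to at most $W/2$. Since $W$ is finite,

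$$W\le C\Big(\frac{T^2}{t_0}+\sum_ja_j\log\big(e+|j-\log_2r|\big)\Big).$$

Now $a_j\le2\sum_{2^{j-1}<m\le2^j}\gamma_m$. Taking the infimum over $r$ gives $W\le C(T^2/t_0+\Gamma_N)$. Insert this in (6) and take the infimum over $t_0>0$. □

We can now return to random samples. The following passage from weights to a penalized process parallels the treatment of balancing weights by Hirshberg and Wager [12]. The symmetrization is the one used for offset Rademacher processes [16]. In those works, the penalty is quadratic.

**Proposition 8.** *For every $P$ and $\varepsilon\in(0,1)$,*

$$E\min_{q\in[1-\varepsilon,1+\varepsilon]^n}\Big\|\frac1n\sum_{i=1}^nq_i\delta_{X_i}-P\Big\|_{\mathcal F}\le CR_n(\varepsilon).$$

**Proof.** All suprema are over the absolutely convex hull of $\mathcal F$, and $Pf=\int f\,dP$. Let $\chi(y)=y-\varepsilon|y|/2$. By the minimax theorem, $n$ times the minimum equals

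$$\sup_f\sum_i\big(f(X_i)-\varepsilon|f(X_i)|-Pf\big)=\sup_f\sum_i\Big(\chi(f(X_i))-P\chi(f)-\frac\varepsilon2\big(|f(X_i)|+P|f|\big)\Big).$$

By Jensen's inequality, the expectation does not decrease when the integrals are replaced by values at an independent sample $X_i'$. The penalty is then invariant under exchanging $X_i$ and $X_i'$. Exchanging them at random and splitting the supremum bounds the expectation by

$$2E\sup_f\sum_i\Big(\sigma_i\chi(f(X_i))-\frac\varepsilon2|f(X_i)|\Big).$$

The function $\chi$ is $3/2$-Lipschitz, and the contraction argument of [14] is unaffected by the penalty. Indeed, write $f_i=f(X_i)$. For any bounded functional $H$,

$$\begin{aligned}2E_{\sigma_i}\sup_f\big(\sigma_i\chi(f_i)+H(f)\big)&\le\sup_{f,f'}\Big(\tfrac32|f_i-f_i'|+H(f)+H(f')\Big)\\&=2E_{\sigma_i}\sup_f\Big(\tfrac32\sigma_if_i+H(f)\Big).\end{aligned}$$

Applying this to each coordinate gives the bound $3E\sup_f\sum_i(\sigma_if_i-\varepsilon|f_i|/3)$.

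Conditionally on the sample, use Proposition 7 with penalty $\varepsilon/3$ and $N=\lfloor\varepsilon^2n\rfloor$. For $m>2N$, we have $(m-N)^{-1/2}\le\sqrt{2/m}$. If $N\ge1$, the terms with $N<m\le2N$ contribute at most

$$2\sqrt{nN}\,\gamma_N\le2\sqrt{n/N}\,\Gamma_N\le C\Gamma_N/\varepsilon .$$

The total is at most $CnR_n(\varepsilon)$. □

The main result follows.

**Theorem 9.** *There is an absolute constant $C$ such that the following hold for all $\mathcal F$, $P$ and $n$.*

(a) *If $0<\alpha<\beta\le1$ and $Q\in P^\beta$, then*

$$E\,d_{\mathcal F}(Q,P_n^\alpha)\le\frac C\beta\,R_n\Big(1-\frac\alpha\beta\Big).$$

*In particular, $E\,d_{\mathcal F}(P,P_n^\alpha)\le CR_n(1-\alpha)$.*

(b) *If $k$ is an integer with $1\le k<n$, then*

$$E\min_{|J|\ge n-k}\|P_J-P\|_{\mathcal F}\le CR_n(k/n)\le C\,\frac{\Gamma_n}k .$$

**Proof.** (a) Put $\varepsilon=1-\alpha/\beta$ and $g=\beta\,dQ/dP$, chosen with values in $[0,1]$. Apply Proposition 8 to $g\mathcal F^+$. By Lemma 5, there are weights $q_i\in[1-\varepsilon,1+\varepsilon]$ such that

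$$\mu=\frac1{\beta n}\sum_iq_ig(X_i)\delta_{X_i}\qquad\text{and}\qquad D=\|\mu-Q\|_{\mathcal F^+}$$

satisfy $ED\le CR_n(\varepsilon)/\beta$. We have $\gamma_1|\mu(\mathcal X)-1|\le D$. Also, $\mu\le\alpha^{-1}P_n$, because $1+\varepsilon\le\beta/\alpha$.

If $\mu(\mathcal X)\ge1$, normalize $\mu$. Otherwise, complete it to a probability by adding a fraction of the positive measure $\alpha^{-1}P_n-\mu$. In both cases, we obtain $Q'\in P_n^\alpha$ with $\|Q'-\mu\|_{\mathcal F}\le\gamma_1|\mu(\mathcal X)-1|$. Thus $\|Q'-Q\|_{\mathcal F}\le2D$.

(b) Put $\varepsilon=k/n$ and $\lambda=n/(1+\varepsilon)\ge\max(n-k,n/2)$. Apply Proposition 8 to $\mathcal F^+$, and round the weights $q_i/(1+\varepsilon)$ by Lemma 4. By (2) and Lemma 5, this gives a set $J_0$ for which

$$D=\Big\|\sum_{i\in J_0}\delta_{X_i}-\lambda P\Big\|_{\mathcal F^+}\qquad\text{satisfies}\qquad ED\le CnR_n(\varepsilon).$$

Since $|J_0|\ge n-k-D/\gamma_1$, adding at most $D/\gamma_1$ indices gives a set $J$ with $|J|\ge n-k$. Then $\||J|P_J-\lambda P\|_{\mathcal F^+}\le2D$, and consequently

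$$\lambda\|P_J-P\|_{\mathcal F}\le2D+\gamma_1\big||J|-\lambda\big|\le4D .$$

The last inequality in (b) is (2). □

To assess this bound, let

$$\rho_n(\varepsilon)=\sup_PE\,d_{\mathcal F}(P,P_n^{1-\varepsilon}).$$

Since $P_J\in P_n^{1-k/n}$ whenever $|J|\ge n-k$, lower bounds on $\rho_n(k/n)$ also apply to deletions.

**Theorem 10.** *Let $\varepsilon\in(0,1)$ and $N=\lfloor\varepsilon^2n\rfloor\ge2$.*

(a) *For every family $\mathcal F$,*

$$\rho_n(\varepsilon)\ge\max\Big\{\frac{\gamma_{2n}}2,\ \max_{2\le m\le N}\frac{m\gamma_m}{128\,\varepsilon n}\Big\}.$$

(b) *Every non-increasing, non-negative sequence with positive first term is the sequence of margins of a family for which, for all such $n$ and $\varepsilon$,*

$$\rho_n(\varepsilon)\ge\frac1{64\,\varepsilon n}\sum_{m=1}^N\gamma_m .$$

**Proof.** Put $\pi=n^{-1}\max(1,(8\varepsilon)^{-2})$, so that $1/n\le\pi\le1/N\le1/2$. Suppose that $P\{x\}=\pi$, and let $M$ be the number of observations equal to $x$. Every $Q\in P_n^{1-\varepsilon}$ satisfies

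$$|P\{x\}-Q\{x\}|\ge\Big(\pi-\frac M{(1-\varepsilon)n}\Big)_+ .$$

We claim that the right-hand side has mean at least $1/(64\varepsilon n)$. For $\varepsilon>1/8$, this follows from $\Pr(M=0)\ge1/4$. For $\varepsilon\le1/8$, use the binomial inequality $E|M-n\pi|\ge\sqrt{n\pi(1-\pi)/2}$, valid for $1/n\le\pi\le1-1/n$ [2]. The mean is then at least

$$\frac{E(n\pi-M)_+-\varepsilon n\pi}n\ge\frac{\sqrt{n\pi}/4-\varepsilon n\pi}n=\frac1{64\,\varepsilon n}.$$

(a) Given $0<\gamma<\gamma_m$, choose $m$ points with $\|\sum a_i\delta_{x_i}\|_{\mathcal F}\ge\gamma\|a\|_1$ for all $a$. If $2\le m\le N$, give mass $\pi$ to $m-1$ of them and the remaining mass to the last. The claim yields $\rho_n(\varepsilon)\ge(m-1)\gamma/(64\varepsilon n)$. If $m=2n$, take $P$ uniform on the points. At least half of them are not observed, so $\rho_n(\varepsilon)\ge\gamma/2$.

(b) Let $(g_m)$ be the sequence and $\mathcal X=\{0,1,2,\dots\}$. Let $\mathcal F$ consist of the finitely supported functions with $f(0)=0$ and $f(m)\in\{0,\pm g_m\}$. Then $\|\mu\|_{\mathcal F}=\sum_{m\ge1}g_m|\mu\{m\}|$ and $\gamma_m=g_m$. Give mass $\pi$ to each of $1,\dots,N$ and the rest to $0$, and apply the claim. □

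Combining Theorems 9 and 10 gives exact orders. In the next statement, the implied constants depend on the margins, but not on $n$ or $\varepsilon$.

**Corollary 11.** *Let $\varepsilon^2n\ge2$.*

(a) *If $\gamma_2>0$ and $\sum_m\gamma_m\log\log(m+2)<\infty$, then $\rho_n(\varepsilon)\asymp1/(\varepsilon n)$. If $\sum_m\gamma_m=\infty$, this fails for some family with the same margins.*

(b) *If $\gamma_m\asymp m^{-b}$, then*

$$\rho_n(\varepsilon)\asymp\begin{cases}n^{-b},&0\le b<1/2,\\ \varepsilon^{1-2b}n^{-b},&1/2<b<1,\\ (\varepsilon n)^{-1},&b>1.\end{cases}$$

*The same orders hold for the deletion of at most $k=\varepsilon n$ observations.*

**Proof.** In (a), the sequence $\Gamma_n$ is bounded, as is seen by taking $r=1$. This also covers $b>1$. For $b<1$, the choice $r=N$ gives $\Gamma_N\asymp N^{1-b}$. The second term of $R_n(\varepsilon)$ is $O(n^{-b})$ if $b<1/2$, and $O(n^{-1/2}N^{1/2-b})$ if $b>1/2$. The lower bounds are those of Theorem 10. □

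The factor $\log\log N$ appears when $m\gamma_m$ is nearly constant over many dyadic scales, and it is not always needed. For half-lines, $\gamma_m\le1/m$, so (1) gives $O(k^{-1}\log n\log\log n)$, whereas the direct argument in [3] gives $O(k^{-1}\log n)$.

## 3. Applications to integration and central regions

We first apply Theorem 9 to sample means and to two classical families of functions. We then obtain rates for the central regions studied in [5].

Let $\mathcal X$ be a bounded subset of a normed space of dimension $d$, and let $\mathcal F$ be the dual unit ball. Then $\|P_J-P\|_{\mathcal F}$ is the error of the mean of the retained observations. Any $d+1$ points are linearly dependent, so $\gamma_m=0$ for $m>d$. The expected error is therefore at most $C\Gamma_d/k$, whatever the sample size.

**Theorem 12.** *Let $\|\cdot\|$ be the maximum norm or the Euclidean norm of $\mathbb R^d$, and let $P$ be carried by its unit ball. For $1\le k<n$,*

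$$E\min_{|J|\ge n-k}\Big\|\frac1{|J|}\sum_{i\in J}X_i-EX_1\Big\|\le C\,\frac{\sqrt d}k .$$

*If $2\le d\le k^2/n$, this order is attained by some $P$.*

**Proof.** By Spencer's theorem [22], any $m\le d$ vectors of $[-1,1]^d$ have a signed sum of maximum norm at most $C\sqrt{m\log(2d/m)}$. In the Euclidean case, random signs give $\sqrt m$. In both cases, $\gamma_m\le C\sqrt{\log(2d/m)/m}$, and the choice $r=d$ gives $\Gamma_d\le C\sqrt d$.

For the lower bound, let $m$ be the largest power of two not exceeding $d$. We have $\gamma_m\ge m^{-1/2}$. For the maximum norm, this is shown by the rows of a Hadamard matrix of order $m$. For the Euclidean norm, it is shown by $m$ orthonormal vectors. Apply Theorem 10(a). □

Thus, after deleting one per cent of a sample from the cube, the centred sum has expected maximum norm $O(\sqrt d)$, however large the sample is.

Next, let $\mathcal F$ be the unit ball of the Hölder space of order $s$ on $[0,1]^d$. Then $\gamma_m\asymp m^{-s/d}$, with constants depending on $s$ and $d$. The lower bound comes from $m$ disjoint bump functions. For the upper bound, among $m$ points with $m$ large, some cube of side $O(m^{-1/d})$ contains more points than the dimension of the space of polynomials of degree less than $s$. A non-zero combination of those points annihilates these polynomials, and Taylor's formula applies. Corollary 11 therefore gives the exact worst-case error for $s\ne d/2,d$. For $s>d$, it is of order $1/k$.

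For half-spaces of $\mathbb R^d$ with $d\ge2$, any $m$ points have a colouring of discrepancy $O(m^{1/2-1/(2d)})$, by a theorem of Matoušek [17]. Theorem 9 gives an expected error $O\big((n/k)^{1/d}n^{-1/2-1/(2d)}\big)$ for $k\ge\sqrt n$ and every $P$. The same quantity bounds the uniform distance between the half-space depth functions of $P_J$ and $P$.

Finally, we recall the regions considered in [5].

**Definition 13.** *For $\delta\ge0$, the integral trimmed region with tolerance $\delta$ is*

$$\mathrm D_{\mathcal F}^{\alpha,\delta}(P)=\Big\{x:\text{some }Q\in P^\alpha\text{ satisfies }f(x)\le\int f\,dQ+\delta\text{ for all }f\in\mathcal F\Big\},$$

*and $\mathrm D_{\mathcal F}^\alpha(P)=\mathrm D_{\mathcal F}^{\alpha,0}(P)$. For a location functional $L$ with values in a normed space, the location trimmed region is $\mathrm D_L^\alpha(P)=\{L(Q):Q\in P^\alpha\}$.*

The consistency results in [5] show that each point of a population region is approached by the empirical regions. With a small change of level, the speed can be bounded as follows.

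**Theorem 14.** *Let $0<\alpha<\beta\le1$ and $r_n=C\beta^{-1}R_n(1-\alpha/\beta)$, with $C$ as in Theorem 9.*

(a) *If $x\in\mathrm D_{\mathcal F}^\beta(P)$, then $E\inf\{\delta\ge0:x\in\mathrm D_{\mathcal F}^{\alpha,\delta}(P_n)\}\le r_n$.*

(b) *If $\|L(Q)-L(Q')\|\le\|Q-Q'\|_{\mathcal F}$ for all $Q,Q'$, and $x\in\mathrm D_L^\beta(P)$, then $E\operatorname{dist}(x,\mathrm D_L^\alpha(P_n))\le r_n$.*

**Proof.** Let $Q\in P^\beta$ witness that $x$ belongs to the population region. Let $Q'\in P_n^\alpha$ attain $\delta=d_{\mathcal F}(Q,P_n^\alpha)$. In case (a), $f(x)\le\int f\,dQ'+\delta$ for all $f\in\mathcal F$. In case (b), $\|x-L(Q')\|\le\delta$. By Theorem 9(a), $E\delta\le r_n$. □

When $L$ is the mean, $\mathrm D_L^\alpha$ is the zonoid region. If $P$ is carried by $[-1,1]^d$, each fixed point of its zonoid region of level $\beta$ therefore lies at expected distance at most

$$\frac{C\sqrt d}{(\beta-\alpha)\,n},$$

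in the maximum norm, from the empirical zonoid region of level $\alpha$.
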